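# A SHORT PROOF OF THE LIU–UME–KANG THEOREM ON COMPLETELY GENERALIZED QUASIVARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liu, Ume and Kang proved that a projection algorithm converges to a solution of a completely generalized quasivariational inequality in a Hilbert space. They assume Lipschitz data and projections, strong monotonicity and relaxed Lipschitz conditions, and certain inequalities between the constants. We derive their theorem, at full strength, from a single Lipschitz estimate on the joint graph of the multivalued data. The argument also proves their second theorem, gives an explicit error bound, and allows the inequalities between the constants to be weakened.

**AMS Subject Classification:** 47J20, 49J40

**Key Words:** quasivariational inequality, projection method, relaxed Lipschitz mapping, closed graph, coincidence point

## 1. Introduction

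Quasivariational inequalities with multivalued data are often solved by combining a projection step with the successive selections of Nadler [9]. Results of this kind appear in [3], [6] and [11], and versions for inclusions in [7]. Liu, Ume and Kang [8] treated a problem with five unknowns that covers several earlier ones. Their proof obtains a recursion for one sequence, with varying coefficients that are eventually below one. It then shows that four further sequences are Cauchy, locates their limits, and estimates the projections a second time in order to pass to the limit. Another familiar approach studies the fixed points of a multivalued contraction, as in [5]. Here Nadler's theorem does not apply directly, because the natural contraction need not have closed values (Remark 3.2). Nor does it assert the convergence of the prescribed algorithm.

In this paper we regard the algorithm as one sequence in the joint graph of the multivalued mappings, with a norm weighted by their Lipschitz constants. On this complete space the projection step is single-valued and has a fixed Lipschitz constant below one. That one estimate gives both the convergence of all the unknowns and the passage to the limit. The selection errors telescope, so the bound holds from the first step. No result of [8] and no fixed point theorem is used.

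The ingredients are classical, and the simplification lies in their arrangement. Lemma 3.2 is an instance of the iteration behind the theorems of Nadler [9] and Arutyunov [1]. Passing to a graph with a weighted maximum metric is a standard device in metric regularity, see Ioffe [4]. The expansions of squares and the auxiliary constants are those of [8]. We know of no earlier simplification of [8], so our comparison is with the two approaches just described.

## 2. Preliminaries

Throughout, $H\neq\{0\}$ is a real Hilbert space, identified with its dual. We write $CB(H)$ for its nonempty closed bounded subsets, $CC(H)$ for its nonempty closed convex subsets, $\widehat H$ for the Hausdorff metric, and $P_M$ for the projection onto $M\in CC(H)$.

The data are $f\in H$ and mappings
$$A,g,h:H\to H,\quad B,C,D:H\to CB(H),\quad K:H\to CC(H),\quad N:H^3\to H.$$
The *completely generalized quasivariational inequality* asks for $u\in H$, $x=Au$, $y\in Bu$, $z\in Cu$ and $w\in Du$ such that
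$$gu\in K(w),\qquad \langle hgu-N(x,y,z)+f,\ v-gu\rangle\ge0\quad\text{for all }v\in K(w).\tag{2.1}$$
We take $A$ single-valued, as both theorems of [8] do.

**Special Cases.** The choices of data that lead to the problems of Lee-Lee-Huang [6], Noor [11] and Verma [12] are listed in [8, Section 2].

In the following definitions all constants are positive, and each inequality is required for all values of the variables.

**Definition 2.1.** The mapping $g$ is *$p$-Lipschitz* if $\|gu-gu'\|\le p\|u-u'\|$, and *$\delta$-strongly monotone* if $\langle gu-gu',u-u'\rangle\ge\delta\|u-u'\|^2$. The multivalued mapping $B$ is *$\beta$-Lipschitz* if $\widehat H(Bu,Bu')\le\beta\|u-u'\|$.

**Definition 2.2.** Let $A,B,C$ be single-valued. Relative to $N$:

(i) $A$ is *$\tau$-relaxed Lipschitz* in the first argument if
$$\langle N(Au,y,z)-N(Au',y,z),u-u'\rangle\le-\tau\|u-u'\|^2;$$

(ii) $B$ is *$\nu$-generalized pseudocontractive* in the second argument if
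$$\langle N(x,Bu,z)-N(x,Bu',z),u-u'\rangle\le\nu\|u-u'\|^2;$$

(iii) $C$ is *$\varphi$-strongly monotone* in the third argument if
$$\langle N(x,y,Cu)-N(x,y,Cu'),u-u'\rangle\ge\varphi\|u-u'\|^2.$$

**Definition 2.3.** The mapping $N$ is *$(\sigma,\eta,\zeta)$-Lipschitz* if
$$\|N(x,y,z)-N(x',y',z')\|\le\sigma\|x-x'\|+\eta\|y-y'\|+\zeta\|z-z'\|.$$
This is Lipschitz continuity in each argument. The exponent 2 in [8, Definition 2.4] is a misprint, and the proofs there use the condition just stated.

## 3. Main Results

We quote only the basic properties of a projection.

**Lemma 3.1.** (see [2]) *For $M\in CC(H)$, the mapping $P_M:H\to M$ is nonexpansive, and $\langle P_Mt-t,\ v-P_Mt\rangle\ge0$ for all $t\in H$ and $v\in M$.*

Fix $\lambda\in(0,1]$ and $\rho>0$. The two algorithms of [8] are as follows.

**Algorithm 3.1.** Start from any $u_0\in H$, $y_0\in Bu_0$, $z_0\in Cu_0$, $w_0\in Du_0$. For $n\ge0$ put $x_n=Au_n$ and
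$$u_{n+1}=(1-\lambda)u_n+\lambda\big\{u_n-gu_n+P_{K(w_n)}[gu_n-\rho(hgu_n-N(x_n,y_n,z_n)+f)]\big\}.\tag{3.1}$$
Choose $y_{n+1}\in Bu_{n+1}$ with
$$\|y_{n+1}-y_n\|\le\frac{n+2}{n+1}\,\widehat H(Bu_{n+1},Bu_n),\tag{3.2}$$
and choose $z_{n+1}\in Cu_{n+1}$ and $w_{n+1}\in Du_{n+1}$ by the same rule. Such choices exist by the definition of $\widehat H$; when the distance is zero, the two closed sets coincide.

**Algorithm 3.2.** This is Algorithm 3.1 with $B$ and $C$ single-valued.

Let $B,C,D$ be Lipschitz with constants $\beta,\gamma,\xi$. We work on the graph
$$G=\{s=(u,y,z,w)\in H^4:\ y\in Bu,\ z\in Cu,\ w\in Du\},$$
where $H^4$ carries the norm
$$\|s\|=\max\{\|u\|,\ \|y\|/\beta,\ \|z\|/\gamma,\ \|w\|/\xi\}.$$
The set $G$ is closed, being the common zero set of the continuous functions $\operatorname{dist}(y,Bu)$, $\operatorname{dist}(z,Cu)$ and $\operatorname{dist}(w,Du)$. For $s\in G$ define
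$$e=u-gu,\qquad a=u-\rho(hgu-N(Au,y,z)+f),\qquad T(s)=e+P_{K(w)}(a-e).$$
With $s_n=(u_n,y_n,z_n,w_n)$, formula (3.1) becomes $u_{n+1}=(1-\lambda)u_n+\lambda T(s_n)$.

**Lemma 3.2.** *Let $B,C,D$ be as above, and suppose that $T:G\to H$ is $\theta$-Lipschitz with $0<\theta<1$. Then $s_n$ converges to a point $s=(u,y,z,w)\in G$ which, with $x=Au$, solves (2.1). Moreover, with $c=1-\lambda+\lambda\theta$,*
$$\|s_n-s\|\le\frac{(n+2)c^n}{(1-c)^2}\,\|u_1-u_0\|\quad\text{for all }n\ge0.\tag{3.3}$$

*Proof.* By (3.2) and the choice of norm, and then by (3.1),
$$\frac{\|s_{n+1}-s_n\|}{n+2}\le\frac{\|u_{n+1}-u_n\|}{n+1}\le c\,\frac{\|s_n-s_{n-1}\|}{n+1},$$
where the first inequality holds for $n\ge0$ and the second for $n\ge1$. Hence $\|s_{n+1}-s_n\|\le(n+2)c^n\|u_1-u_0\|$. Summing these bounds gives a limit $s\in G$ and the estimate (3.3). Since $T$ is continuous, $u=T(s)$, that is,
$$gu=P_{K(w)}[gu-\rho(hgu-N(Au,y,z)+f)].$$
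Lemma 3.1 now gives (2.1). □

The next statement is Theorem 3.1 of [8], with the error bound added.

**Theorem 3.1.** *Let $g,h,A,B,C,D$ be Lipschitz with constants $p,q,\alpha,\beta,\gamma,\xi$, and let $N$ be $(\sigma,\eta,\zeta)$-Lipschitz. Let $g$ be $\delta$-strongly monotone and $A$ be $\tau$-relaxed Lipschitz in the first argument of $N$. Assume that, for some $\mu>0$,*
$$\|P_{K(w)}t-P_{K(w')}t\|\le\mu\|w-w'\|\quad\text{for all }t,w,w'\in H.\tag{3.4}$$
*Put*
$$k=2\sqrt{1-2\delta+p^2}+\mu\xi,\qquad j=qp+\eta\beta+\zeta\gamma,\tag{3.5}$$
*and abbreviate $m=\sigma^2\alpha^2-j^2$, $b=\tau-(1-k)j$. Suppose that*
$$k+\rho j<1\tag{3.6}$$
*and that one of the following holds:*
$$m>0,\qquad |b|>\sqrt{mk(2-k)},\qquad \Big|\rho-\frac bm\Big|<\frac{\sqrt{b^2-mk(2-k)}}{m};\tag{3.7}$$
$$m<0,\qquad \Big|\rho-\frac bm\Big|>\frac{\sqrt{b^2-mk(2-k)}}{|m|}.\tag{3.8}$$
*Then, for every $f\in H$, the sequences $u_n,x_n,y_n,z_n,w_n$ of Algorithm 3.1 converge strongly to a solution $u,x,y,z,w$ of (2.1). The bound (3.3) holds with $\theta=k+\rho j+\sqrt{1-2\rho\tau+\rho^2\sigma^2\alpha^2}<1$.*

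*Proof.* Put $\kappa=\sqrt{1-2\delta+p^2}$ and $r=\sqrt{1-2\rho\tau+\rho^2\sigma^2\alpha^2}$. Take $s,s'\in G$, let $d=\|s-s'\|$, and let $\Delta$ denote the value at $s$ minus the value at $s'$. Expanding the squares gives
$$\|\Delta e\|\le\kappa d,\qquad \big\|\Delta u+\rho[N(Au,y,z)-N(Au',y,z)]\big\|\le rd.$$
The vector in the second inequality is $\Delta a-\rho R$, where
$$R=N(Au',y,z)-N(Au',y',z')-\Delta(hgu),\qquad \|R\|\le jd.\tag{3.9}$$
Thus $\|\Delta a\|\le(r+\rho j)d$. By Lemma 3.1 and (3.4),
$$\|\Delta T\|\le2\|\Delta e\|+\|\Delta a\|+\mu\|\Delta w\|\le(k+\rho j+r)d=\theta d.$$
To see that $\theta<1$, use the identity
$$m\,[\,r^2-(1-k-\rho j)^2\,]=(m\rho-b)^2-[\,b^2-mk(2-k)\,].$$
Each of (3.7) and (3.8) says that the right side has sign opposite to that of $m$. So $r^2<(1-k-\rho j)^2$, and (3.6) gives $\theta<1$. Lemma 3.2 applies, and $x_n=Au_n\to Au$. □

The second theorem of [8] changes only the bound in (3.9). Its printed statement refers to (3.5) where (3.6) is meant. It also assumes $\zeta\gamma\ge\varphi$, which follows from the other hypotheses by the Cauchy–Schwarz inequality.

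**Theorem 3.2.** *In Theorem 3.1 let $B$ and $C$ be single-valued, with $B$ being $\nu$-generalized pseudocontractive in the second argument of $N$ and $C$ being $\varphi$-strongly monotone in the third. Then the theorem remains true, for Algorithm 3.2, when $j$ is replaced throughout by*
$$j=qp+\sqrt{1+2\nu+\eta^2\beta^2}+\sqrt{1-2\varphi+\zeta^2\gamma^2}.$$

*Proof.* Write
$$R=-\Delta(hgu)+[N(Au',y,z)-N(Au',y',z)+\Delta u]+[N(Au',y',z)-N(Au',y',z')-\Delta u].$$
Expanding the squares of the two brackets shows that $\|R\|\le jd$ for the new $j$. The preceding proof used nothing else about the value of $j$. □

The next result is not needed for the two proofs above. Since $T(s)=P_{K(w)+e}(a)$, the mapping $g$ acts in this formula by translating the constraint, as in the moving-set problems of [10] and [13]. The firm nonexpansiveness of projections then gives a smaller constant.

**Theorem 3.3.** *In Theorems 3.1 and 3.2, conditions (3.6)–(3.8) may be replaced by the single condition*
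$$\theta_*:=\mu\xi+\sqrt{\kappa^2+(r+\rho j)^2}<1,$$
*where $\kappa$ and $r$ are as in the proof of Theorem 3.1. The bound (3.3) then holds with $\theta_*$ in place of $\theta$.*

*Proof.* Put $t=T(s)$ and $t'=e'+P_{K(w)}(a'-e')$, using the same set $K(w)$, and write $\Delta t=t-t'$. Adding the inequalities of Lemma 3.1 for these two projections gives $\langle\Delta a-\Delta t,\Delta t-\Delta e\rangle\ge0$. Therefore
$$\|\Delta a\|^2+\|\Delta e\|^2-\|\Delta t\|^2=\|\Delta a+\Delta e-\Delta t\|^2+2\langle\Delta a-\Delta t,\Delta t-\Delta e\rangle\ge0.$$
The bounds $\|\Delta e\|\le\kappa d$ and $\|\Delta a\|\le(r+\rho j)d$ did not use (3.6)–(3.8), and $\|t'-T(s')\|\le\mu\xi d$ by (3.4). So $T$ is $\theta_*$-Lipschitz, and Lemma 3.2 applies. □

**Remark 3.1.** Always $\theta_*\le\theta$, and the new condition is strictly weaker. Take $A=I$, $g=I/2$, $h=0$, $N(x,y,z)=-x$, $\rho=1$, and constant $B,C,D,K$. Every admissible choice of constants has $\kappa\ge1/2$, so (3.6) fails. On the other hand, $\theta_*$ can be taken arbitrarily close to $1/2$.

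**Remark 3.2.** The multivalued mapping $u\mapsto\{T(u,y,z,w):y\in Bu,\ z\in Cu,\ w\in Du\}$ need not have closed values. In $\ell^2$, with standard basis $(\varepsilon_n)$, take $A=g=I$, $h=0$, $f=0$, $\rho=1$, $N(x,y,z)=y-x$, and
$$K\equiv\mathbb R\varepsilon_1,\qquad B\equiv\{\varepsilon_n+\varepsilon_1/n:n\ge2\},\qquad C=D\equiv\{0\}.$$
The hypotheses of Theorem 3.1 hold with $\delta=p=\tau=\sigma=\alpha=\eta=1$ and the other constants small. Yet every value of the mapping is the nonclosed set $\{\varepsilon_1/n:n\ge2\}$. The graph $G$ is closed in all cases.

**Remark 3.3.** Alternative (3.8) is kept only to match [8], since it is incompatible with the other hypotheses. The Cauchy–Schwarz inequality gives $\tau\le\sigma\alpha$, so $r\ge1-\rho\sigma\alpha$. The inequality $\theta<1$ then forces $\sigma\alpha>j$, that is, $m>0$.
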